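# Agnostic Conditional Diffusion without Early Stopping: From Finite Neural Training to an Oracle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ReLU denoiser trained in all layers by early-stopped gradient descent is known to learn a stopped conditional law to total-variation accuracy $\widetilde O(\varepsilon)$ from $\widetilde O(\varepsilon^{-[2+(D+1)/\bar k]})$ pairs. That result requires exponential tails and $k$ relative derivatives in the condition; here $D=d_x+d_y$ and $\bar k=\min\{k,(D+2)/2\}$. We keep its network family, initialization, optimizer and sampler, re-encode the inputs and labels, and clip the output. We then prove a Kullback–Leibler oracle inequality that needs only a second moment. It holds at every sufficiently late iterate, at a width independent of the training time. It also tolerates adversarially corrupted pairs, although the training loss tends to zero. Under the earlier assumptions it gives sample size $\widetilde O(\varepsilon^{-(2+d_y/k)})$ for every $k$ and every covariate law, with a smaller width. Lower bounds match the dependence on accuracy, stopping time and corruption up to logarithms. The main device is a small one-hot tag appended to each input, which turns the ReLU tangent kernel into an analytic kernel plus a ridge.

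## 1 Introduction

Most statistical guarantees for conditional diffusion describe an exact empirical risk minimizer (ERM) (Fu et al., 2024; Tang et al., 2025; Zhu, 2026). Anonymous (2026) analyzes instead the network produced by gradient descent (GD). For the conditional law at a fixed diffusion time $t_0>0$, its Theorem 1 gives the sufficient sample size
$$\widetilde O\big(\varepsilon^{-[2+(D+1)/\bar k]}\big),\qquad D=d_x+d_y,\qquad \bar k=\min\{k,(D+2)/2\}.$$

This exponent grows with the data dimension $d_x$, and it never falls below $4-2/(D+2)$. The theorem needs clean data from a regular class with known constants. It covers one prescribed iterate, and its width grows with the training horizon. We therefore ask:

*What can a finite deep network guarantee for an arbitrary conditional law, when the data may be corrupted and training is never stopped?*

**Our answer.** Assume only $\mathbb E|X_0|^2<\infty$, and let up to $N_{\rm c}$ of the $N$ pairs be corrupted. Up to logarithms and explicit localization and discretization terms, every sufficiently late iterate satisfies
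$$\mathbb E_Y\mathrm{KL}\big(p_{t_0}(\cdot\mid Y)\,\|\,\widehat p_{t_0}(\cdot\mid Y)\big)\lesssim\mathcal A(h)+\frac{\mathcal N(h)+N_{\rm c}}{N}.$$
Here $h$ is a resolution for the condition, $\mathcal A(h)$ is a Hellinger approximation error, and $\mathcal N(h)$ counts the cells that the data occupy.

**Technical approach.** Each example receives its own orthogonal input coordinate of small size $\tau$. Distinct inputs then stay away from the singularity of the ReLU neural tangent kernel (NTK). The Gram matrix becomes that of an analytic kernel plus a ridge of order $\tau$, which is the order that balances bias and variance. We show that the finite network follows this ridge estimator for all time.

**Contributions.**

1. **An oracle inequality for finite training.** Theorem 1 needs no regularity, no exponential tails and no early stopping, and it allows adversarial corruption.
2. **Optimal sample size.** Under the earlier assumptions the exponent becomes $2+d_y/k$, which Theorem 2 shows cannot be improved. A hold-out sample replaces knowledge of the class.
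3. **Further laws.** Moving supports and polynomial tails are covered. Analytic dependence on the condition gives sample size $\widetilde O(\varepsilon^{-2})$.

**Table 1:** Guarantees for all-layer, full-batch GD at fixed $t_0$. The exponents of $1/\varepsilon$ are computed under the assumptions of Anonymous (2026).

| | Anonymous (2026) | This work |
|---|---|---|
| Sample exponent | $2+(D+1)/\bar k$ | $2+d_y/k$ (optimal) |
| Width exponent | $6+13(D+2)/\bar k$ | $12+(6d_y+4)/k$ |
| Iterates covered | one | all $r\ge R_\star$ |
| Irregular laws, corrupted data | no | yes |
| Error | averaged TV | averaged KL and TV |

## 2 Problem Setup: Tagged Conditional Score Learning

**Data and forward diffusion.** The clean data are $N$ independent copies of $(X_0,Y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, with $\mu_y=\mathcal L(X_0\mid Y=y)$. Let $p_t(\cdot\mid y)$ be the conditional law of $X_t=e^{-t}X_0+\sigma_t\xi$, where $\sigma_t^2=1-e^{-2t}$ and $\xi\sim N(0,I)$ is independent. Its score is $s^\star=-f^\star/\sigma_t$, where $f^\star(x,y,t)=\mathbb E[\xi\mid X_t=x,Y=y]$.

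We write $|\cdot|$ for the Euclidean norm and $\operatorname{clip}$ for truncation to $[-1,1]$. Put $\bar D=D+1$, $\Lambda=\lceil\log^2N\rceil$ and $T=\log N$. The stopping time $t_0$, resolution $h$, grid step $\kappa$ and radius $\rho$ satisfy
$$N^{-2}\le t_0\le T/2,\qquad h,\kappa\in[1/N,1],\qquad\rho\in[\Lambda,N].\tag{1}$$

**Training times and frozen data.** The grid $t_{j+1}=\min\{T,t_j+\kappa\min(1,t_j)\}$ reaches $T$ after $M=O(\kappa^{-1}\log N)$ steps of lengths $\Delta_j$. The training time $t$ equals $t_{j+1}$ with probability $\Delta_j/(\mathcal W\sigma_{t_{j+1}}^2)$, where
$$\mathcal W=\sum_j\Delta_j\sigma_{t_{j+1}}^{-2}\le\int_{t_0}^T\sigma_t^{-2}\,dt\le2\log N.$$
Each pair receives one independent draw of $(t,\xi)$, which stays fixed.

An adversary may replace up to $N_{\rm c}$ pairs by arbitrary points. It sees the pairs and these draws, but not the network initialization. The training input $U_i=(X_t,Y,t)$ is formed from the $i$th observed pair. The symbol $U$ always denotes a fresh clean input.

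**Labels and network inputs.** For output coordinate $q$, the label is $Z_i=\operatorname{clip}(\xi_{i,q}/\Lambda)$. Define
$$\gamma^2=e^{2t_0}-e^{t_0}\ge t_0,\qquad\ell=\tfrac12\log\frac{e^{2t}-e^{t_0}}{\gamma^2}\in[0,2\log N],\qquad\tau=\frac{\min(h,\gamma)}{6\Lambda^5\rho}.$$
We rescale $u=(x,y,t)$ by the injective map
$$v(u)=\Lambda^5\Big(\frac{e^{t-\lfloor\ell\rfloor}x}{\gamma},\ \frac yh,\ \ell+3\lfloor\ell\rfloor\Big)\in\mathbb R^{\bar D},\tag{2}$$
and write $V_i=v(U_i)$ and $V=v(U)$. With $\mathbf e_0,\dots,\mathbf e_N$ the standard basis of $\mathbb R^{N+1}$, define the unit vectors
$$\Psi(v,i)=\Big(\sqrt{(1-\tau^2)/\bar D}\,\big(\cos\tau v_l,\sin\tau v_l\big)_{l\le\bar D},\ \tau\mathbf e_i\Big).\tag{3}$$
We call $\tau\mathbf e_i$ the *tag*. Example $i$ enters the network as $\psi_i=\Psi(V_i,i)$. Generation uses the tag with index $0$.

**Network architecture and initialization.** Fix a depth $L\ge2$ and a ratio $\varkappa\ge1$, and take hidden widths $m_j\in[m,\varkappa m]$. On input $o_0=\psi$, set
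$$o_j=\sqrt{2/m_j}\,\mathrm{ReLU}(W_jo_{j-1})\quad(1\le j<L),\qquad F_\theta(\psi)=W_Lo_{L-1}.$$
All entries of $\theta_0$ are independent $N(0,1)$. We use $F^c_\theta=F_\theta-F_{\theta_0}$ and $\mathrm{ReLU}'(0)=0$. Each output coordinate has its own network.

**Finite gradient-descent training.** For $0<\eta\le1/L$, all layers follow
$$\theta_{r+1}=\theta_r-\eta\nabla\widehat{\mathcal L}(\theta_r),\qquad\widehat{\mathcal L}(\theta)=\frac1{2N}\sum_i\big(F^c_\theta(\psi_i)-Z_i\big)^2.$$
After $r$ steps the predictor is $\widehat f_q(u)=\Lambda\operatorname{clip}F^c_{\theta_r}(\Psi(v(u),0))$, and $\widehat s=-\widehat f/\sigma_t$.

**Conditional sampling.** Starting from $\widehat X_M\sim N(0,I)$, run
$$\widehat X_j=e^{\Delta_j}\widehat X_{j+1}+2(e^{\Delta_j}-1)\,\widehat s(\widehat X_{j+1},y,t_{j+1})+\sqrt{e^{2\Delta_j}-1}\,\xi_j'$$
with fresh standard Gaussians $\xi_j'$. The law of $\widehat X_0$ is $\widehat p_{t_0}(\cdot\mid y)$.

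The procedure differs from that of Anonymous (2026) in three places: the input map, the use of noise labels with their matching time weights, and the output clipping.

## 3 Assumptions

Theorem 1 assumes only $M_2=\mathbb E|X_0|^2<\infty$. It is stated through the following quantities. Write $\mathrm H^2(\pi,\nu)=\int(\sqrt{d\pi}-\sqrt{d\nu})^2$.

**Approximation error.** Let $k\le\Lambda$ be a positive integer and $b\ge1$. A family of probability laws $(\nu_y)$ is *$(k,b)$-regular* if $y\mapsto\nu_y$ is $C^k$ in total variation and
$$\partial_{y_l}^n\nu_y=S_{l,n}(\cdot,y)\,\nu_y,\qquad\|S_{l,n}(\cdot,y)\|_{L^\Lambda(\nu_y)}\le b^n$$
for all $l\le d_y$, $1\le n\le k$ and $|y|_\infty\le2\rho$. Taking the infimum over all such $k,b,\nu$, define
$$\mathcal A(h)=\inf\Big\{\mathbb E_Y\mathrm H^2\big(p_{t_0/2}(\cdot\mid Y),\nu_Y\big)+(bh)^{2k}\Big\}.$$

A fixed Markov kernel decreases $\mathrm H$. It also preserves regularity, since it replaces $S_{l,n}$ by a conditional expectation. Hence every $(k,b)$-regular $\nu$ gives
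$$\mathcal A(h)\le\mathbb E_Y\mathrm H^2(\mu_Y,\nu_Y)+(bh)^{2k}.\tag{4}$$

**Occupancy and tail mass.** Partition $\mathbb R^D$ into boxes $B$ of side $\gamma$ in $x$ and side $h$ in $y$. Put
$$\mathcal N(h)=\sum_B\min\big\{1,N\,\mathbb P((X_0,Y)\in B)\big\}\ge1,\qquad\mathcal T(\rho)=\mathbb P\big(|(X_0,Y)|_\infty>\rho\big).$$

The corollaries use the following conditions, with a constant $\mathsf M\ge3^{d_y}$.

**Assumption 3.1 (Tails).** $\mathbb Ee^{|Y|/\mathsf M}\le\mathsf M$, and $\int e^{|z|/\mathsf M}\mu_y(dz)\le\mathsf Me^{\mathsf M|y|}$ for all $y$.

**Assumption 3.2 (Order-$k$ regularity).** The map $y\mapsto\mu_y$ is $C^k$ in total variation. For $1\le n\le k$, $\partial^n_{y_l}\mu_y=S_{l,n}\mu_y$ with $|S_{l,n}(z,y)|\le\mathsf M(1+|y|+|z|)^{\mathsf M}$.

**Assumption 3.3 (Covering dimension $d\in(0,d_y]$).** For $R\ge1\ge h>0$, the set $\operatorname{supp}P_Y\cap[-R,R]^{d_y}$ is covered by at most $\mathsf MR^{d_y}h^{-d}$ cubes of side $h$.

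**Assumption 3.4 (For the original law only).** Each $\mu_y$ has a density whose supremum and $\beta$-Hölder constant are at most $\mathsf M$, where $0<\beta\le1$.

The two assumptions of the earlier theorem imply Assumptions 3.1 and 3.2. Assumption 3.3 always holds with $d=d_y$.

## 4 Main Results

Constants $c,C,N_0$ depend only on $d_x,d_y,L,\varkappa$. In the corollaries they may also depend on the constants in the assumptions, and on $t_0$ when it is fixed. Throughout, $N\ge N_0$, and $\widetilde O$ hides powers of $\log(N/\delta)$.

**Theorem 1 (Oracle inequality for finite training).** *Suppose $M_2<\infty$, the parameters satisfy (1), and $0<\delta<1$. Let*
$$m\ge CN^6\tau^{-4}\log^3(m/\delta),\qquad R_\star=\big\lceil CN\log N/(\eta\tau)\big\rceil.\tag{5}$$
*With probability at least $1-\delta$, each training loss tends to zero geometrically, and simultaneously for all $r\ge R_\star$,*
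$$\mathbb E_Y\mathrm{KL}(p_{t_0}\|\widehat p_{t_0})\le\Lambda^C\Big[\mathcal A(h)+\frac{\mathcal N(h)+N_{\rm c}+\log(1/\delta)}N+\mathcal T(\rho)+\kappa(1+M_2)\Big].\tag{6}$$

By the Pinsker and Jensen inequalities, the square root of (6) bounds the averaged TV error. By (4), a conditional law close to a regular family pays only its squared Hellinger distance to that family, up to logarithms.

Each corollary below holds with probability $1-\delta$ for all $r\ge R_\star$.

**Corollary 1 (Regular laws).** *Suppose Assumptions 3.1–3.3 hold and $n_0=N\min(1,t_0)^{d_x/2}\ge1$. With $h=n_0^{-1/(2k+d)}$, $\kappa=h^{2k}$ and $\rho=\Lambda$,*
$$\mathbb E_Y\mathrm{KL}(p_{t_0}\|\widehat p_{t_0})\le\widetilde O\big(n_0^{-2k/(2k+d)}+N_{\rm c}/N\big).$$
*For fixed $t_0$ and clean data, averaged TV error $\widetilde O(\varepsilon)$ is therefore reached with*
$$N=\widetilde O(\varepsilon^{-(2+d/k)}),\quad m=\widetilde O(\varepsilon^{-(12+(6d+4)/k)}),\quad\eta R_\star=\widetilde O(\varepsilon^{-(2+(d+1)/k)}),\quad M=\widetilde O(\varepsilon^{-2}).$$

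The sample exponent, the width exponent and the total training cost are smaller than in Anonymous (2026) for all $d_x,d_y,k$ (Appendix A).

**Corollary 2 (Original law).** *Add Assumption 3.4 and let $N_{\rm c}=0$. With $\varepsilon=N^{-1/(2+d_x/\beta+d/k)}$ and $t_0=\varepsilon^{2/\beta}$, we have $\mathbb E_Y\mathrm{TV}(p_0,\widehat p_{t_0})\le\widetilde O(\varepsilon)$.*

For $d_x=d_y=k=\beta=1$, the stopped-law sample exponent falls from $5$ to $3$. The original-law exponent falls from $40$ to $4$.

**Corollary 3 (Further laws).** *Fix $t_0$ and let $N_{\rm c}=0$. For suitable $h,\rho,\kappa$, the averaged TV error is $\widetilde O(\varepsilon)$ in each case below.*

- *(a) Analytic dependence. Assumption 3.1 holds, $y\mapsto\mu_y$ is $C^\infty$ in total variation, and $|S_{l,n}|\le(\mathsf Mn(1+|y|+|z|))^{\mathsf Mn}$ for all $n$. Then $N=\widetilde O(\varepsilon^{-2})$ suffices.*
- *(b) Moving support. Assumptions 3.1 and 3.3 hold, and $X_0=g(Y,W)$ with $W$ independent of $Y$. The map $g(\cdot,W)$ is $C^k$, with derivatives of orders $1,\dots,k$ bounded by $\mathsf M$. Then $N=\widetilde O(\varepsilon^{-(2+d/k)})$ suffices.*
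- *(c) Polynomial tails. $\mathbb E|(X_0,Y)|^p\le\mathsf M$ for some $p\ge2$, and Assumption 3.2 holds with $|S_{l,n}|\le\mathsf M$. Then $N=\widetilde O(\varepsilon^{-(2+d_y/k+2D/p)})$ suffices.*

**Corollary 4 (No class bounds are needed).** *Take $\kappa=1/N$ and train one predictor for each $h=2^{-i}$ and $\rho=2^{i'}\Lambda$ allowed by (1). For each coordinate, select the predictor with the least squared loss on a second sample of size $N$. This sample may also contain $N_{\rm c}$ corrupted pairs, but its clean version must be independent of the candidates. Then (6) holds with its right side minimized over the candidates.*

**Theorem 2 (Lower bounds).** *Fix $\bar t$, let $0<t_0\le\bar t$ and $0<\varepsilon\le1$, and let $\mathsf M$ be large enough in terms of $d_x,d_y,k,\bar t$. For every estimator, each conclusion below holds with probability at least $1/7$ under some law satisfying Assumptions 3.1–3.3. Here $c$ may depend on $k$ and $\bar t$.*

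- *(i) If $N\le c\,t_0^{-d_x/2}\varepsilon^{-(2+d/k)}$, the averaged TV error for $p_{t_0}$ is at least $c\varepsilon$.*
- *(ii) If $N\le c\,\varepsilon^{-(2+d_x/\beta+d/k)}$, the averaged TV error for $p_0$ is at least $c\varepsilon$, under a law that also satisfies Assumption 3.4.*
- *(iii) For some adversary, the averaged KL error for $p_{t_0}$ is at least $cN_{\rm c}/N$.*

## 5 Proof Overview: From Tags to Conditional Sampling

### 5.1 From sampling error to prediction error

The time weights give
$$\sum_j\Delta_j\,\mathbb E|\widehat s-s^\star|^2(X_{t_{j+1}},Y,t_{j+1})=\mathcal W\,\mathbb E|\widehat f(U)-f^\star(U)|^2.\tag{7}$$
It thus suffices to bound a regression error. Fix a coordinate $q$ and put $f(V)=\mathbb E[\operatorname{clip}(\xi_q/\Lambda)\mid V]$. Write $\|\cdot\|$ for the $L^2(P_V)$ norm.

### 5.2 Controlling the network for all time

The limiting NTK on unit vectors is $\Theta(\langle\psi,\psi'\rangle)$ with $\Theta=\Theta_{L-1}$. Here $\Sigma_0(z)=\Theta_0(z)=z$ and
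$$\Sigma_j=\mathfrak a_1(\Sigma_{j-1}),\qquad\Theta_j=\Sigma_j+\Theta_{j-1}\,\mathfrak a_0(\Sigma_{j-1}),$$
where $\mathfrak a_0(z)=\frac12+\frac1\pi\arcsin z$ and $\mathfrak a_1(z)=\frac1\pi+\int_0^z\mathfrak a_0$. Note that $\Theta(1)=L$. Define
$$K(v,v')=\Theta\Big(\frac{1-\tau^2}{\bar D}\sum_l\cos\tau(v_l-v_l')\Big),\qquad\lambda=L-\Theta(1-\tau^2).$$

By (3), the NTK Gram matrix of the training inputs is exactly
$$\mathbf K=\big(K(V_i,V_j)\big)_{i,j}+\lambda I.$$
The NTK between $\Psi(v,0)$ and $\psi_i$ is $K(v,V_i)$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. For $z\in\mathbb R^N$, the function $g_z=\sum_i(\mathbf K^{-1}z)_iK(\cdot,V_i)$ minimizes
$$\mathcal J_z(g)=\sum_i\big(g(V_i)-z_i\big)^2+\lambda\|g\|_{\mathcal H}^2.$$

**Proposition 5.1 (Finite training).** *Fix the training inputs and labels, and assume (5). With probability at least $1-\delta$ over the initialization, the loss tends to zero geometrically and there is a set $\Omega$ with $P_V(\Omega)\ge1-1/N$ and the following property. For every $r\ge R_\star$ there is $Z'$ with $|Z'-Z|\le2$ and*
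$$\sup_{v\in\Omega}\big|F^c_{\theta_r}(\Psi(v,0))-g_{Z'}(v)\big|\le N^{-1/2}.$$

### 5.3 Learning under an arbitrary design

Call a continuous $G:\mathbb R^{\bar D}\to[-3,3]$ *$\zeta$-smooth* if it has period $\pi/\tau$ in each coordinate and, for each $l$, it has $n_l\ge1$ continuous derivatives in $v_l$ with $4^{n_l}\|\partial_l^{n_l}G\|_\infty\le\zeta$.

**Proposition 5.2 (Population learning).** *Let $S$ be a union of at most $\mathsf n$ unit cubes, where $\mathsf n\ge1$ and $\mathbb P(V\notin S)\le\mathsf n/N$. Let $G$ be $\zeta$-smooth. With probability at least $1-\delta$, for every corruption and every $Z'$ with $|Z'-Z|\le2$,*
$$\|\operatorname{clip}g_{Z'}-f\|^2\le C\Big[\|G-f\|^2+\zeta^2+\frac{\Lambda^{\bar D}\mathsf n+N_{\rm c}+\log(1/\delta)}N\Big].$$

**Proposition 5.3 (Approximation).** *For every $(k,b)$-regular $\nu$ there is a $\zeta$-smooth $G$ with $\zeta=3(bh)^k+1/N$ and*
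$$\|G-f\|^2\le C\Big[\mathbb E_Y\mathrm H^2\big(p_{t_0/2}(\cdot\mid Y),\nu_Y\big)+\mathcal T(\rho)+1/N\Big].$$

The proof takes $\Lambda$ derivatives in the data and time coordinates, and $k$ in the condition. This is why only the condition affects the sample exponent at fixed $t_0$.

## 6 Conclusion

With tagged inputs, all-layer gradient descent satisfies an oracle inequality at every late iterate and attains the optimal sample size on regular classes. The logarithmic factors have exponents that grow with the dimension. We do not claim that the width or the step count is optimal, or that the untagged procedure attains these rates.

## Appendix Contents

Appendix A discusses earlier work, and Appendix B assembles the upper bounds. Appendices C, D and E prove Propositions 5.3, 5.2 and 5.1. Appendix F proves Theorem 2.

## A Related Work and Detailed Comparisons

**Conditional diffusion.** Fu et al. (2024), Tang et al. (2025) and Zhu (2026) study ERM for Hölder conditional densities. The exponent in Corollary 2 has the anisotropic form that Tang et al. obtain for ERM. Gaur et al. (2026) analyze online SGD under an assumed Polyak–Łojasiewicz condition, whose constants remain in the bound.

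**Resources.** The closest work is Anonymous (2026). We take from it the frozen sample, the centered network and the idea of matching training weights to the sampler. Put $z=(D+2)/\bar k=\max\{2,(D+2)/k\}$. Its width exponent is $6+13z$, while ours is below $12+6z\le6+9z$. Its step exponent is $z$; ours is below $2+z$ and can be the larger of the two. The total cost $NR_\star m^2$ has exponent at least $14+27z$ there, and below $28+14z\le14+21z$ here.

**Sources of the arguments.**

- A kernel diagonal acts as a ridge in Liang and Rakhlin (2020) and Haas et al. (2023). Hu et al. (2020) obtain a ridge from one auxiliary output variable per example. Our tags act at the input, where they also smooth the kernel.
- Ding et al. (2023) smooth kernels by random input perturbations. Hamm and Steinwart (2021) obtain covering-dimension rates with Gaussian kernels of shrinking bandwidth.
- High-order smoothness of the Gaussian denoiser is used by Gatmiry et al. (2025) and Gao and Jiao (2026). The latter also train on frozen noise labels, for unconditional ERM.
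- Regularized denominators and Hellinger control of posterior means are familiar from empirical Bayes theory (Jiang and Zhang, 2009).
- Gate counting follows Allen-Zhu et al. (2019), Zhou et al. (2026) and Anonymous (2026). The last of these applies the Gaussian readout on one side of a matrix product. We apply it on both sides, which squares the drift bound. The training induction follows Du et al. (2019).

**Interpolation.** Farghly et al. (2026) prove obstructions to benign overfitting in score matching. Our vanishing loss is evaluated at finitely many tagged inputs that the sampler never uses, so there is no conflict.

## B Proofs of the Main Results

### B.1 The sampling bound

We use Benton et al. (2024, Appendix C, Theorem 2). Suppose $T\ge1$ and $\Delta_j\le\kappa\min(1,t_j)$. Let the data law have second moment $m_2$, and let $\mathcal S$ be the $\Delta_j$-weighted sum of mean squared score errors at the times $t_{j+1}$. Then the sampler of Section 2 satisfies
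$$\mathrm{KL}(p_{t_0}\|\widehat p_{t_0})\le C\big[\mathcal S+\kappa^2d_xM+\kappa d_xT+\kappa m_2+(d_x+m_2)e^{-2T}\big].$$
Apply this to each $\mu_y$, average over $Y$, and use (7):
$$\mathbb E_Y\mathrm{KL}(p_{t_0}\|\widehat p_{t_0})\le C\log N\,\big[\mathbb E|\widehat f(U)-f^\star(U)|^2+\kappa(1+M_2)\big].\tag{8}$$

### B.2 Proof of Theorem 1

Put $j=\lfloor\ell\rfloor$, $\bar\ell=\ell-j$ and $\varpi(\ell)=\sqrt{1+e^{-t_0-2\ell}}$. Then $e^{2t}-1=\gamma^2e^{2\ell}\varpi(\ell)^2$. The spatial part of $V/\Lambda^5$ is therefore
$$\bar X=e^{-j}X_0/\gamma+e^{\bar\ell}\varpi(\ell)\,\xi,\qquad e^{\bar\ell}\varpi(\ell)<4.\tag{9}$$

Call a box heavy if its probability exceeds $1/N$. There are at most $\mathcal N(h)$ heavy boxes, and the others have total probability at most $\mathcal N(h)/N$.

Fix a heavy box and one of the $O(\log N)$ values of $j$. By (9), the possible values of $V$ on $\{|\xi|_\infty\le\Lambda\}$ lie in a cube of side $C\Lambda^6$. Also $\mathbb P(|\xi|_\infty>\Lambda)\le1/N$. Thus Proposition 5.2 applies with $\mathsf n=\Lambda^C\mathcal N(h)$.

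Choose $(k,b,\nu)$ within $1/N$ of the infimum defining $\mathcal A(h)$, and take $G$ from Proposition 5.3. The observed data are independent of the initialization, so Proposition 5.1 applies conditionally on them. For all $r\ge R_\star$ it gives
$$\|\operatorname{clip}F^c_{\theta_r}(\Psi(\cdot,0))-\operatorname{clip}g_{Z'}\|^2\le5/N.$$
Jensen's inequality gives $\mathbb E|\Lambda f(V)-f_q^\star(U)|^2\le\mathbb E[\xi_q^2\mathbf 1_{|\xi_q|>\Lambda}]\le1/N$.

Combine these bounds with Proposition 5.2, giving each event failure probability $\delta/(2d_x)$. Summing over $q$ and using (8) proves (6). ∎

### B.3 Proofs of the corollaries

**Corollary 1.** Assumption 3.1 and Jensen's inequality give $\mathbb Ee^{|X_0|/\mathsf M^3}\le\mathsf M^2$. Hence $M_2\le C$ and $\mathcal T(\Lambda)\le1/N$. Counting the boxes that meet the support inside $[-\Lambda,\Lambda]^D$ gives
$$\mathcal N(h)\le\Lambda^C\min(1,t_0)^{-d_x/2}h^{-d}.$$

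For $|y|_\infty\le2\Lambda$ and $p\ge1$, Assumption 3.1 also gives
$$\big\||z|\big\|_{L^p(\mu_y)}\le C(\Lambda+p).\tag{10}$$
So $\mu$ is $(k,\Lambda^C)$-regular, and (4) yields $\mathcal A(h)\le\Lambda^Ch^{2k}$. Substituting in (6) gives the rate. At fixed $t_0$ we have $\tau^{-1}=\widetilde O(1/h)$, so (5) gives the resources. ∎

**Corollary 2.** Here $n_0^{-k/(2k+d)}=\varepsilon$, so Corollary 1 controls the stopped law. For $t\le1$,
$$p_t(x\mid y)=e^{d_xt}\,\mathbb E\,p_0\big(e^t(x-\sigma_t\xi)\mid y\big).$$
Assumption 3.4 then gives $|p_t-p_0|\le C\Lambda t^{\beta/2}$ on $|x|_\infty\le\Lambda$. Outside this cube both laws have averaged mass at most $1/N$. Hence $\mathbb E_Y\mathrm{TV}(p_0,p_{t_0})\le\Lambda^C\varepsilon$. ∎

**Corollary 3.** (a) Apply (10) with $p=\mathsf M\Lambda^2$. It shows that $\mu$ is $(\Lambda,b)$-regular with $b=\Lambda^C$. With $h=1/(2b)$ and $\rho=\Lambda$, we have $\mathcal A(h)\le4^{-\Lambda}$, and $\mathcal N(h)$ is polylogarithmic. Take $\kappa=1/N$.

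(b) Consider the law of $(W,X_{t_0/2})$ given $Y=y$. It is $C^k$ in total variation by dominated convergence. Given $W$, its relative derivatives are polynomials in $\xi$ of degree at most $k$ with bounded coefficients. This law is therefore $(k,\Lambda^C)$-regular, and so is its marginal $p_{t_0/2}$. Take $\nu=p_{t_0/2}$ and continue as in Corollary 1.

(c) Take $h=\varepsilon^{1/k}$, $\kappa=\varepsilon^2$ and $\rho=\max(\Lambda,\varepsilon^{-2/p})$. Then $\mathcal A(h)+\mathcal T(\rho)\le C\varepsilon^2$ and $\mathcal N(h)\le C\rho^Dh^{-d_y}+N\mathcal T(\rho)$. Substitute in (6). ∎

**Corollary 4.** There are $O(\Lambda)$ candidates, so the regression bound of Section B.2 holds for all of them by a union bound. Condition on the candidates and apply (14) below to each $\widehat f_q/\Lambda$. Corruption changes each validation loss by at most $4N_{\rm c}/N$. The selected excess risk is therefore at most three times the smallest one, plus $C(N_{\rm c}+\log(\Lambda/\delta))/N$. Now use (8). ∎

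## C Approximation of the Denoising Target

### C.1 Two elementary tools

**Cutoffs.** Let $S\subset\mathbb R^{\bar D}$ be closed and let $a>0$. Distances here are in the sup norm. Take the indicator of the $(\Lambda+1)a/2$-neighborhood of $S$, and convolve it $\Lambda+1$ times with the uniform density on $[-a/2,a/2]^{\bar D}$.

The result $\chi$ takes values in $[0,1]$, equals $1$ on $S$, and vanishes beyond distance $(\Lambda+1)a$. Each derivative turns one convolution into a difference quotient, so
$$\|\partial_l^n\chi\|_\infty\le(2/a)^n\qquad(n\le\Lambda).\tag{11}$$
These derivatives are continuous.

**Quotients.** Suppose $P>0$, $|Q|\le P$, and $|\partial^iP|,|\partial^iQ|\le A^iP$ for $1\le i\le n\le\Lambda$. Then
$$|\partial^n(Q/P)|\le(3\Lambda A)^n.\tag{12}$$
Indeed, apply Leibniz's rule to $P\cdot(Q/P)=Q$ and use $\binom ni\le\Lambda^i$. By induction the left side is at most $A^n+\sum_{i=1}^n(\Lambda A)^i(3\Lambda A)^{n-i}\le(3\Lambda A)^n$.

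### C.2 Proof of Proposition 5.3

**Step 1: splitting the noise.** Split the noise into its parts before and after time $t_0/2$. Then (9) becomes
$$\bar X=e^{-j}X^-+e^{\bar\ell}\xi^+,\qquad X^-=e^{t_0/2}X_{t_0/2}/\gamma,$$
where $\xi^+$ is standard Gaussian and independent of $(X^-,Y,t)$.

Gaussian conditioning gives $\mathbb E[\xi^+\mid\xi,X_0,Y,t]=\xi/\varpi$. Hence $\mathbb E[\xi\mid U]=\varpi\,\mathbb E[\xi^+\mid U]$. Put $g^+=\mathbb E[\operatorname{clip}(\xi_q^+/\Lambda)\mid U]$. Gaussian tails give $\|f-\varpi g^+\|^2\le1/N$.

Rescale $\nu_y$ by the factor $e^{t_0/2}/\gamma$ as well. This changes neither its regularity nor the Hellinger distance.

**Step 2: construction.** Use the coordinates $(\bar x,y,4j+\bar\ell)$, which differ from $v$ only by the scale factors in (2). Put $\bar\rho=\rho/\gamma+4\Lambda$. For integers $0\le j\le2\log N$, let
$$\mathcal B_j=[-\bar\rho,\bar\rho]^{d_x}\times[-\rho,\rho]^{d_y}\times[4j,4j+1].$$
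Let $\chi_j$ be its cutoff with $a=1/(\Lambda+1)$. These cutoffs have disjoint supports, on which $\bar\ell\in[-1,2]$. For each $j$ define
$$w=e^{-\bar\ell}(\bar x-e^{-j}z),\quad\varphi=e^{-|w|^2/2},\quad P=e^{-\Lambda}+\int\varphi\,\nu_y(dz),\quad Q=\int\frac{w_q}\Lambda\,\varphi\,\nu_y(dz).$$
Set $g=Q/P$ and $G=\sum_j\chi_j\,\varpi(j+\bar\ell)\,g$.

The function $r^ie^{-r^2/2}$ decreases for $r^2\ge i$. Therefore
$$\max(\Lambda,|w|)^i\varphi\le\Lambda^i(\varphi+e^{-\Lambda})\qquad(i\le\Lambda^2).\tag{13}$$
In particular $|g|\le1$ and $|G|\le3$. In the variable $v$, the support of $G$ lies in $[-1/\tau,1/\tau]^{\bar D}$. Extend $G$ with period $\pi/\tau$.

**Step 3: data and time derivatives.** On functions of $w$ we have $\partial_{\bar x_l}=e^{-\bar\ell}\partial_{w_l}$ and $\partial_{\bar\ell}=-w\cdot\nabla_w$. Let $\partial$ be one of these operators, and let $\iota\in\{0,1\}$ and $n\le\Lambda$.

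By induction, $\partial^n(w_q^\iota\varphi)$ is $\varphi$ times a polynomial in $w$. Its degree is at most $2n+\iota$, and its absolute coefficients sum to at most $(Cn)^n$. By (13),
$$|\partial^nP|,\ |\partial^nQ|\le(C\Lambda^3)^nP.$$
Then (12) gives $|\partial^ng|\le(C\Lambda^4)^n$.

Cauchy's estimate on unit discs gives $|\varpi^{(n)}|\le8\,n!$ on $[-1,\infty)$. With (11) and Leibniz's rule, $|\partial^\Lambda G|\le(C\Lambda^4)^\Lambda$. After scaling by $\Lambda^5$,
$$4^\Lambda\|\partial_{v_l}^\Lambda G\|_\infty\le(C/\Lambda)^\Lambda\le1/N.$$

**Step 4: derivatives in the condition.** For $1\le n\le k$, both $|\partial_{y_l}^nP|$ and $|\partial_{y_l}^nQ|$ are at most $\int(\varphi+e^{-\Lambda})|S_{l,n}|\,d\nu_y$. Since $\varphi+e^{-\Lambda}\le2$ and $P\ge e^{-\Lambda}$, Hölder's inequality bounds this by
$$b^n(2/P)^{1/\Lambda}P\le(6b)^nP.$$
Now (11) and (12) give $|\partial_{y_l}^kG|\le3(22\Lambda b)^k$. After scaling by $\Lambda^5/h$, we get $4^k\|\partial_{v_l}^kG\|_\infty\le3(bh)^k$. So $G$ is $\zeta$-smooth.

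**Step 5: the error.** Fix $(y,t)$ and let $\pi$ be the conditional law of $X^-$. Put
$$\phi=\operatorname{clip}(w_q/\Lambda),\qquad P_\pi=\int\varphi\,d\pi,\qquad E=\int\varphi\,(\sqrt{d\pi}-\sqrt{d\nu_y})^2.$$
Bayes' formula gives $P_\pi(g^+-g)=\int(\phi-g)\varphi\,d\pi$. The same integral against $\nu_y$ equals $\int(\phi-w_q/\Lambda)\varphi\,d\nu_y+ge^{-\Lambda}$, which is at most $2e^{-\Lambda}$ in absolute value.

For $r,r'\ge0$ we have $|r-r'|\le2\sqrt r\,|\sqrt r-\sqrt{r'}|+(\sqrt r-\sqrt{r'})^2$. With Cauchy–Schwarz, this gives
$$P_\pi|g^+-g|\le2e^{-\Lambda}+2\int\varphi\,d|\pi-\nu_y|\le2e^{-\Lambda}+4\sqrt{P_\pi E}+2E.$$
Multiply by $|g^+-g|\le2$ and apply Young's inequality to the middle term:
$$P_\pi|g^+-g|^2\le8e^{-\Lambda}+24E.$$

The conditional density of $\bar X$ is $P_\pi$ times the Gaussian normalizing constant, which is at most one. Multiplied by the same constant, $E$ integrates to $\mathrm H^2(\pi,\nu_y)$. Hence
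$$\mathbb E\big[|g^+-g|^2\mathbf 1_{|\bar X|_\infty\le\bar\rho}\mid y,t\big]\le8e^{-\Lambda}(2\bar\rho)^{d_x}+24\,\mathrm H^2(\pi,\nu_y).$$
The first term is at most $1/N$, since $\bar\rho\le2N^2$.

On $\mathcal B_j$ we have $G=\varpi g$. By (9), the input lies in some $\mathcal B_j$ except with probability $\mathcal T(\rho)+1/N$. Since $|G-f|\le4$ everywhere, averaging over $(Y,t)$ completes the proof. ∎

## D Kernel Approximation and Population Learning

### D.1 The tagged kernel

**Lemma D.1.** *We have $c\tau\le\lambda\le C\tau$. Moreover $K(v,v')=\sum_{\omega\in\mathbb Z^{\bar D}}\widehat K(\omega)e^{i\tau\omega\cdot(v-v')}$ with $\widehat K\ge0$, and:*

- *(a) $\widehat K(\omega)\ge c\tau^{\bar D+1}$ whenever $\omega\in2\mathbb Z^{\bar D}$ and $|\omega|_\infty\le1/\tau$;*
- *(b) $\sum_\omega\widehat K(\omega)e^{\tau|\omega|_1/\bar D}\le2L$.*

*Proof.* The Maclaurin coefficients of $\mathfrak a_0$ and of $\mathfrak a_1$ are nonnegative and sum to one. So $\Theta(z)=\sum_na_nz^n$ with $a_n\ge0$ and $\sum_na_n=L$. Coefficientwise, $\Theta_j\ge\Theta_{j-1}/2$ and $\Theta_1\ge z\arcsin(z)/\pi$. Thus $a_n\ge cn^{-3/2}$ for even $n\ge2$, and
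$$\lambda=\sum_na_n\big(1-(1-\tau^2)^n\big)\ge(1-e^{-1})\sum_{n\ge\tau^{-2}}a_n\ge c\tau.$$
For $z\in[0,1]$ we have $1-\Sigma_j(z)\le1-z$ and $1-\mathfrak a_0(z)\le\sqrt{1-z}$. Induction on the recursion gives $L-\Theta(z)\le C\sqrt{1-z}$, so $\lambda\le C\tau$.

Let $\mathsf S_n$ be simple random walk on $\mathbb Z^{\bar D}$. Its characteristic function at $\tau v$ is $(\bar D^{-1}\sum_l\cos\tau v_l)^n$. Therefore
$$\widehat K(\omega)=\sum_na_n(1-\tau^2)^n\,\mathbb P(\mathsf S_n=\omega).$$
The local central limit theorem (Lawler, 1991, Theorem 1.2.1) states that, uniformly when $n+\sum_l\omega_l$ is even,
$$\mathbb P(\mathsf S_n=\omega)=2\Big(\frac{\bar D}{2\pi n}\Big)^{\bar D/2}e^{-\bar D|\omega|^2/(2n)}+O(n^{-\bar D/2-1}).$$
Since $\tau\le\Lambda^{-6}$ is small, each even $n\in[\tau^{-2},2\tau^{-2}]$ contributes at least $c\tau^{\bar D+3}$ under the conditions of (a). Summing proves (a).

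For each coordinate, $\mathbb Ee^{\pm\tau\mathsf S_{n,l}}=(1+(\cosh\tau-1)/\bar D)^n\le(1+\tau^2)^n$. Hence
$$\sum_\omega\widehat K(\omega)e^{\tau|\omega_l|}\le2\sum_na_n(1-\tau^4)^n\le2L.$$
The arithmetic–geometric mean inequality gives (b). ∎

The space $\mathcal H$ thus consists of the real functions $g=\sum_\omega\widehat g_\omega e^{i\tau\omega\cdot v}$ for which $\|g\|_{\mathcal H}^2=\sum_\omega|\widehat g_\omega|^2/\widehat K(\omega)$ is finite.

### D.2 Comparators and entropy

Let $S$ and $G$ be as in Proposition 5.2.

**Lemma D.2.** *There is $g^\circ\in\mathcal H$ with*
$$\|g^\circ\|_\infty\le C,\qquad\sup_S|g^\circ-G|\le C(\zeta+2^{-\Lambda}),\qquad\lambda\|g^\circ\|_{\mathcal H}^2\le C\Lambda^{\bar D}\mathsf n.$$

*Proof.* We use two classical facts about $2\pi$-periodic functions (DeVore and Lorentz, 1993). By Favard's theorem, the best uniform approximation of $F$ of degree $J$ has error at most $\frac\pi2(J+1)^{-n}\|F^{(n)}\|_\infty$. The de la Vallée Poussin operator reproduces degree $J$ and outputs degree below $2J$. Its sup-norm bound is $3$, and its multipliers lie in $[0,1]$.

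Take $J=\lfloor1/(8\tau)\rfloor$, and let $\mathsf V_l$ be this operator in the angle $2\tau v_l$. Then
$$\|G-\mathsf V_lG\|_\infty\le2\pi\,4^{n_l}\|\partial_l^{n_l}G\|_\infty.$$
For $\mathsf V=\prod_l\mathsf V_l$, telescoping gives $\|G-\mathsf VG\|_\infty\le C\zeta$.

Let $\chi$ be the cutoff of $S+(\pi/\tau)\mathbb Z^{\bar D}$ with $a=16$. By (11) it is $2^{-\Lambda}$-smooth, so $\|\chi-\mathsf V\chi\|_\infty\le C2^{-\Lambda}$. Over one period cell, $\int\chi^2\le C\Lambda^{\bar D}\mathsf n$.

Put $g^\circ=(\mathsf VG)(\mathsf V\chi)$. The first two claims follow. Its frequencies lie in $2\mathbb Z^{\bar D}$ and satisfy $|\omega|_\infty\le8J\le1/\tau$. Lemma D.1(a) and Parseval's identity on the period cell give
$$\|g^\circ\|_{\mathcal H}^2\le C\tau^{-1}\int(g^\circ)^2\le C\tau^{-1}\int\chi^2.$$
Finally use $\lambda\le C\tau$. ∎

**Lemma D.3.** *In the sup norm on $S$, the ball $\{\|g\|_{\mathcal H}\le N^3\}$ has a $1/N$-net of log-cardinality at most $C\Lambda^{\bar D}\mathsf n$.*

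*Proof.* Put $r=1/(4\bar D)$. Lemma D.1(b) and Cauchy–Schwarz give $\sum_\omega|\widehat g_\omega|e^{2r\tau|\omega|_1}\le CN^3$.

Cover $S$ by $C\mathsf n$ cubes of half-side $r$. On each cube, the Taylor polynomial of degree below $n$ at the center has error at most
$$\sum_\omega|\widehat g_\omega|\frac{(r\tau|\omega|_1)^n}{n!}\le C2^{-n}N^3.$$
Take $n=\lceil C\log N\rceil$. After rescaling the cube to $[-1,1]^{\bar D}$, there are at most $n^{\bar D}$ coefficients, each bounded by $CN^3$. Rounding them to multiples of $N^{-2}$ gives a net of log-cardinality at most $C\mathsf n\log^{\bar D+1}N$. ∎

### D.3 Proof of Proposition 5.2

Let $\widehat{\mathcal E}(g)$ be the average of $(g(V)-Z)^2-(f(V)-Z)^2$ over the *clean* sample. For fixed $g$ with $\|g\|_\infty\le C$, the summand is bounded, has mean $\|g-f\|^2$, and has variance at most $C\|g-f\|^2$. Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
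$$\big|\widehat{\mathcal E}(g)-\|g-f\|^2\big|\le\tfrac12\|g-f\|^2+Cx/N.\tag{14}$$

Put $\mathfrak r=(\Lambda^{\bar D}\mathsf n+\log(1/\delta))/N$. With probability at least $1-\delta$, three events hold:

1. $\widehat{\mathcal E}(g^\circ)\le\frac32\|g^\circ-f\|^2+C\mathfrak r$, by (14).
2. At most $CN\mathfrak r$ clean inputs lie outside $S$, by Chernoff's bound.
3. For all $\|g\|_{\mathcal H}\le N^3$, the function $\tilde g=\mathbf 1_S\operatorname{clip}g+\mathbf 1_{S^c}f$ satisfies $\|\tilde g-f\|^2\le2\widehat{\mathcal E}(\tilde g)+C\mathfrak r$. This follows from (14) and a union bound over the net of Lemma D.3.

The last two events give
$$\|\operatorname{clip}g-f\|^2\le2\widehat{\mathcal E}(\operatorname{clip}g)+C\mathfrak r\qquad(\|g\|_{\mathcal H}\le N^3).\tag{15}$$

Now let $g=g_{Z'}$. We have $\lambda\|g\|_{\mathcal H}^2\le\mathcal J_{Z'}(0)\le(\sqrt N+2)^2$ and $\tau\ge N^{-3}$, so (15) applies to $g$.

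Let $\mathbf d$ be the vector of values of $g-g^\circ$ at the observed inputs. Since $g$ minimizes the quadratic $\mathcal J_{Z'}$, we have $\mathcal J_{Z'}(g)-\mathcal J_{Z'}(g^\circ)\le-|\mathbf d|^2$. Hence
$$\mathcal J_Z(g)-\mathcal J_Z(g^\circ)\le-|\mathbf d|^2+2\langle\mathbf d,Z'-Z\rangle\le4.$$

Clipping does not increase squared errors. Both $\operatorname{clip}g$ and $g^\circ$ are bounded, so their sums of squared errors on the observed and clean samples differ by at most $CN_{\rm c}$. Therefore
$$N\widehat{\mathcal E}(\operatorname{clip}g)\le N\widehat{\mathcal E}(g^\circ)+\lambda\|g^\circ\|_{\mathcal H}^2+4+CN_{\rm c}.$$
Lemma D.2 bounds the penalty and gives $\|g^\circ-f\|^2\le C(\|G-f\|^2+\zeta^2+\mathsf n/N)$. Combine these bounds with the first event and (15). ∎

## E Finite Neural Training

### E.1 Drift of the tangent kernel

We use Arora et al. (2019, Theorem 3.1), which concerns the architecture and initialization of Section 2. For two fixed unit inputs and $1\le\Gamma\le cm$, the initial tangent kernel is within $C(\Gamma/m)^{1/4}$ of its limit with probability at least $1-e^{-\Gamma}$. The constants depend only on the depth.

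**Lemma E.1.** *Fix unit inputs $\psi,\psi'$ of dimension at most $m$. Let $1\le\mathcal R\le\sqrt m$ and $\log m\le\Gamma\le m^{1/3}$. With probability at least $1-Ce^{-\Gamma}$, all $\theta,\theta'$ within Frobenius distance $\mathcal R$ of $\theta_0$ satisfy*
$$\big|\langle\nabla F_\theta(\psi),\nabla F_{\theta'}(\psi')\rangle-\Theta(\langle\psi,\psi'\rangle)\big|\le C(\Gamma/m)^{1/4}+C\Gamma(\mathcal R^2/m)^{1/3}.\tag{16}$$

*Proof.* Put $\epsilon=(\mathcal R^2/m)^{1/3}\le1$. A superscript $0$ denotes an initial value.

**Step 1: gates.** With the stated probability, the following hold in every layer for both inputs:

- $\|W_j^0\|_{\rm op}\le C\sqrt m$;
- $c\le|o_j^0|\le C$;
- at most $Cm\epsilon$ initial preactivations lie in $[-\epsilon,\epsilon]$.

The first is the standard Gaussian matrix bound. Given the earlier layers, the preactivations are independent $N(0,|o_{j-1}^0|^2)$. The other two then follow from Bernstein's inequality, using $m\epsilon\ge\Gamma$.

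ReLU is Lipschitz, so induction gives $|o_j-o_j^0|\le C\mathcal R/\sqrt m$ throughout the ball. Each preactivation vector moves by at most $C\mathcal R$. Hence at most $Cm\epsilon+C\mathcal R^2/\epsilon^2\le Cm\epsilon$ gates change in each layer.

**Step 2: reduction to a quadratic form.** Let $\Pi_j$ be the diagonal gate matrix, and put $\widehat W_j=\sqrt{2/m_{j-1}}\,W_j$ for $j\ge2$. With
$$\mathbf b_j^\top=\widehat W_L\Pi_{L-1}\widehat W_{L-1}\cdots\widehat W_{j+1}\Pi_j,$$
the inner product in (16) equals
$$\langle o_{L-1},o_{L-1}'\rangle+\sum_{j<L}\langle\mathbf b_j,\mathbf b_j'\rangle\langle o_{j-1},o_{j-1}'\rangle.$$
All factors have bounded norms. Replacing the weights and activations by their initial values, while keeping the current gates, costs at most $C\mathcal R/\sqrt m\le C\epsilon$.

After this replacement, $\langle\mathbf b_j,\mathbf b_j'\rangle$ has the form $\mathbf w^\top\prod_{i\le n}(M_i+E_i)\,\mathbf w$, with $n\le4L$ and $\mathbf w^\top=\widehat W_L^0$. Each $M_i$ has bounded norm and depends only on the initial hidden weights. Each $E_i$ is zero, or is diagonal with at most $Cm\epsilon$ nonzero entries, all equal to $\pm1$.

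**Step 3: the readout on both sides.** Write $M_{<i}$ and $M_{>i}$ for the partial products. Given the hidden weights, each coordinate of $\mathbf w^\top M_{<i}$ and of $M_{>i}\mathbf w$ is a centered Gaussian of variance at most $C/m$. With the stated probability, all these coordinates are at most $C\sqrt{\Gamma/m}$ in absolute value. This event does not involve the $E_i$.

Group the terms of the product by their first and last perturbed factors:
$$\prod_i(M_i+E_i)-\prod_iM_i=\sum_iM_{<i}E_iM_{>i}+\sum_{i<i'}M_{<i}E_i\Big[\prod_{i<l<i'}(M_l+E_l)\Big]E_{i'}M_{>i'}.$$
A term of the first sum contributes at most $Cm\epsilon\cdot\Gamma/m$ to the quadratic form. In the second sum, both $\mathbf w^\top M_{<i}E_i$ and $E_{i'}M_{>i'}\mathbf w$ have norm at most $C\sqrt{\Gamma\epsilon}$. The total drift is thus at most $C\Gamma\epsilon$. Adding the initial error gives (16). ∎

### E.2 Proof of Proposition 5.1

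**Step 1: the event.** Put
$$\epsilon_0=\frac{\lambda}{2N^{3/2}},\qquad\mathcal R^2=\frac{18N}\lambda,\qquad\Gamma=\log\frac{mN^2}\delta.$$
Since $\lambda\asymp\tau$, condition (5) implies the hypotheses of Lemma E.1 and makes the right side of (16) at most $\epsilon_0$.

Call a pair of inputs *good* if (16) holds throughout the ball. A fixed pair fails with probability at most $\delta/(2N^2)$. So all training pairs are good with probability at least $1-\delta/2$.

Let $\Omega$ be the set of $v$ for which every pair $(\Psi(v,0),\psi_i)$ is good. By Fubini's theorem and Markov's inequality, $P_V(\Omega)\ge1-1/N$ with probability at least $1-\delta/2$. We work on both events.

**Step 2: residuals.** Let $\varrho_r=(F^c_{\theta_r}(\psi_i)-Z_i)_i$, $\mathbf c_r=-\eta\varrho_r/N$ and $\alpha_r=\sum_{s<r}\mathbf c_s$. Suppose inductively that $\theta_0,\dots,\theta_r$ lie in the ball.

Along a parameter segment, the output is continuous and piecewise polynomial. The chain rule holds at all but finitely many points, because a preactivation that vanishes on an interval has zero derivative there. So for $s<r$,
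$$F^c_{\theta_{s+1}}(\psi)-F^c_{\theta_s}(\psi)=\sum_i\mathbf c_{s,i}\int_0^1\big\langle\nabla F_{\theta_s+a(\theta_{s+1}-\theta_s)}(\psi),\nabla F_{\theta_s}(\psi_i)\big\rangle\,da.\tag{17}$$

On the sample this reads $\varrho_{s+1}=(I-\frac\eta N(\mathbf K+\mathbf E_s))\varrho_s$, where $\|\mathbf E_s\|_{\rm op}\le N\epsilon_0\le\lambda/2$. Since $\lambda I\preceq\mathbf K\preceq NL\,I$,
$$|\varrho_s|\le\Big(1-\frac{\eta\lambda}{2N}\Big)^s\sqrt N\quad(s\le r),\qquad\sum_{s\le r}|\mathbf c_s|_1\le\frac{2N}\lambda.\tag{18}$$

Now sum (17) over $s<r$. For every training input $\psi$, and for $\psi=\Psi(v,0)$ with $v\in\Omega$,
$$\Big|F^c_{\theta_r}(\psi)-\sum_i\alpha_{r,i}\Theta(\langle\psi,\psi_i\rangle)\Big|\le\frac{2N\epsilon_0}\lambda=N^{-1/2}.\tag{19}$$
In particular, $|\mathbf K\alpha_r-Z-\varrho_r|\le1$.

**Step 3: movement.** Since $|\mathbf K\mathbf c_r|\le\sqrt N$, we get $|\mathbf K\alpha_{r+1}|\le4\sqrt N$. The displacement
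$$\theta_{r+1}-\theta_0=\sum_{s\le r}\sum_i\mathbf c_{s,i}\nabla F_{\theta_s}(\psi_i)$$
involves only gradients taken inside the ball. Expanding its square and using (16) and (18),
$$\|\theta_{r+1}-\theta_0\|_F^2\le\alpha_{r+1}^\top\mathbf K\alpha_{r+1}+\epsilon_0\Big(\frac{2N}\lambda\Big)^2\le\frac{16N+2\sqrt N}\lambda\le\mathcal R^2.$$
This closes the induction, so (18) and (19) hold for every $r$.

**Step 4: conclusion.** For $r\ge R_\star$, (18) gives $|\varrho_r|\le1$. Then $Z'=\mathbf K\alpha_r$ satisfies $|Z'-Z|\le2$, and $g_{Z'}=\sum_i\alpha_{r,i}K(\cdot,V_i)$. The claim follows from (19). ∎

## F Proof of the Lower Bounds

Parts (i) and (ii) use Assouad's method. All laws below also satisfy the stronger tail and regularity assumptions of Anonymous (2026).

**The design.** Put $\vartheta=2^{-d_y/d}\le1/2$. Let $h=\vartheta^n$ be the smallest power of $\vartheta$ that is at least $\varepsilon^{1/k}$. Let $Y$ be uniform on
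$$\mathcal Y=\Big\{(1-\vartheta)\sum_{i=0}^{n-1}b_i\vartheta^i:\ b_i\in\{0,1\}\Big\}^{d_y}.$$
This set is $h$-separated in the sup norm and has $h^{-d}\ge2^{-d_y}\varepsilon^{-d/k}$ points. For every $i$ it is covered by $\vartheta^{-id}$ cubes of side $\vartheta^i$. So Assumption 3.3 holds.

**The conditional laws.** Fix three smooth functions:

- a compactly supported density $\pi_0$ with $\pi_0\ge c_0>0$ on $[0,1]^{d_x}$;
- a nonzero $B$ supported in $(0,1)^{d_x}$, with $\int B=0$ and $|B|\le c_0/2$;
- a bump $\phi$ supported in $(-\frac12,\frac12)^{d_y}$, with $0\le\phi\le1=\phi(0)$.

Let $J\ge1$ be an integer. For signs $\omega$ indexed by $\{0,\dots,J-1\}^{d_x}\times\mathcal Y$, put
$$p_0^\omega(z\mid y)=\pi_0(z)+\varepsilon\sum_{j,y'}\omega_{j,y'}B(Jz-j)\,\phi\Big(\frac{y-y'}h\Big).$$
There are $I=J^{d_x}h^{-d}$ signs. Since $p_0^\omega\ge\pi_0/2$ and $\varepsilon\le h^k$, Assumptions 3.1 and 3.2 hold.

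**Testing.** Changing one sign changes the law of one pair by at most $C\varepsilon^2/I$ in KL divergence. If $N\varepsilon^2\le cI$, Pinsker's inequality puts the two sample laws within total variation $1/2$. Under the uniform prior, any estimate then gets each sign wrong with probability at least $1/4$. So for some $\omega$, it makes at least $I/8$ errors with probability at least $1/7$.

The averaged TV distance between $p_0^\omega$ and $p_0^{\omega'}$ is $\varepsilon\|B\|_1/I$ times their Hamming distance. Rounding an estimator to the nearest member of the family at most doubles its error. Its error is therefore at least $c\varepsilon$ with probability at least $1/7$.

**Part (ii).** Take $J=\lceil\varepsilon^{-1/\beta}\rceil$. The Hölder constant is at most $C(1+\varepsilon J^\beta)\le C$, so Assumption 3.4 holds.

**Part (i).** Up to scaling, the stopped law is the convolution of $p_0$ with the density $\varphi_s$ of $N(0,s^2I)$, where $s^2=e^{2t_0}-1\le Ct_0$. For $y\in\mathcal Y$, put $w=p_0^\omega(\cdot\mid y)-p_0^{\omega'}(\cdot\mid y)$. The bumps have disjoint supports, so
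$$\|w*\varphi_s-w\|_1\le\sqrt{d_x}\,s\,\|\nabla w\|_1\le C_1sJ\|w\|_1.$$
Take $J=\max\{1,\lfloor1/(2C_1s)\rfloor\}\ge ct_0^{-1/2}$.

If $J>1$, then $\|w*\varphi_s\|_1\ge\|w\|_1/2$. If $J=1$, then $w$ is a multiple of $B$, and $\|B*\varphi_s\|_1\ge\|B*\varphi_{e^{\bar t}}\|_1>0$. In both cases distances shrink by at most a constant factor, so the testing argument applies to $p_{t_0}$.

**Part (iii).** We may assume $1\le N_{\rm c}\le N$. Let $Y=0$, $a=N_{\rm c}/(4N)$, $R=s\sqrt{2\log(8/a)}$ and $z_*=(R,0,\dots,0)$. Compare the data laws $\delta_0$ and $(1-a)\delta_0+a\delta_{z_*}$. Both satisfy Assumptions 3.1–3.3, because $ae^R\le C$.

The half-space $\{x_1\ge e^{-t_0}R\}$ has probability at most $a/8$ under the first stopped law and at least $a/2$ under the second. Their squared Hellinger distance is thus at least $a/8$.

Under the first law, let the adversary move each point to $z_*$ independently with probability $a$, and do nothing if this would exceed its budget. By Markov's inequality, the resulting sample is within total variation $1/4$ of a clean sample from the second law. So in one of the two cases, the estimator has squared Hellinger error at least $a/32$ with probability at least $3/8$. Since $\mathrm{KL}\ge\mathrm H^2$, this proves (iii). ∎
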